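# Time-Optimal Personalized Federated Learning with Nonlinear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

In *personalized federated learning*, clients with different data and different speeds train a common representation and keep private heads. The existing analysis of stragglers in this model assumes linear heads. We treat a shared $k$-dimensional projection of $d$-dimensional Gaussian inputs with (i) *arbitrary unknown nonlinear heads* and (ii) *arbitrary fixed speeds*, which may be correlated with the heads. We show that the optimal wall-clock time is determined, up to a factor $d^{o(1)}$, by a system of $k\times k$ matrix inequalities. A federated method attains this time in a constant number of rounds, with messages of size $\tilde O(d)$ and no knowledge of the heads. The matching minimax lower bound holds against polynomials of degree $d^{\Omega(1)}$ while features are still being found, and against all estimators afterwards. Speed alone does not decide which clients matter: a straggler holding a $1/d$ share of the computing power can shorten training by a factor $d^{1/3}$.

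## 1 Introduction

A federated system faces two kinds of heterogeneity: (i) in the *data*, since clients solve different prediction problems, and (ii) in the *system*, since they work at different speeds. Tziotis, Shen, Pedarsani, Hassani and Mokhtari [1] observed that a shared representation addresses both, because a representation learned by fast clients is a warm start for slow ones. Their method `SRPFL` begins with the fastest clients and repeatedly doubles the participating set. They formulate it for general heads, and prove a logarithmic speedup when the heads are linear and every sufficiently large set of clients is diverse.

This leaves the underlying question open. Given the clients' speeds and tasks, how soon can the representation be learned, and which stragglers are needed? Nonlinear heads change the problem, because the value of a client's data then depends on what the others have already learned. A fast client may be useless until a straggler supplies a faint hint, and the straggler may need the fast client's progress in order to produce it. Our contributions are as follows.

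1. **A Formula for the Optimal Time.** We define a time $T^*(\epsilon)$ through matrix inequalities in the speeds and the Hermite coefficients of the heads. We call their solutions *barriers*. The definition needs no diversity assumption and no preferred basis of features.
2. **`RELAY` Algorithm.** For every fixed $\delta>0$, our method reaches accuracy $\epsilon$ in time $O(d^\delta T^*(\epsilon))$ and $O(1)$ rounds. Whenever it stops making progress, its state is a barrier.
3. **Matching Lower Bound.** Every barrier yields a hard population, even for a server that receives all raw data. The proof handles features that are partially learnable at several polynomial scales at once.
4. **Consequences for Stragglers.** When all heads have the same leading degree, finding the features depends on the $\ell_2$ norm of the speeds, and refining them depends on the $\ell_1$ norm. When the heads differ, both dropping a straggler and working at its pace can lose a polynomial factor.

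### 1.1 Related Work

**Data heterogeneity.** `FedRep` [2] learns a shared subspace with linear heads. Sharp rates for linear heads, and for links whose first moment is informative, appear in [3, 4]. We use the device of multiplying two independent local averages, as in [3]. Upper bounds for particular nonlinear multi-task models appear in [5, 6].

**System heterogeneity.** Adaptive participation was introduced in [7] and extended to personalization in [1]. Optimal time complexities for parallel stochastic optimization are known [8]. With heterogeneous data they remain pessimistic even under common similarity assumptions [9]. Those lower bounds do not model a shared representation.

**Multi-index models.** For one data source, the efficient sample complexity is governed by a leap or generative exponent [10–13]. The closest work is that of Damian, Lee and Bruna [12]. They grow a subspace using unfolded Hermite tensors, an idea we adopt. Their lower bound concerns detection, with each direction either known exactly or unknown. With unequal clients, detection can be easy long before recovery, and polynomially small overlaps determine the answer.

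Matrix-valued overlaps appear in the state evolution of message passing [14]. Side information and easier data sources are known to help in spiked tensor models [15, 16]. A square-root loss from unknown signs occurs in multi-layer block models [17]. We also use tensor unfolding [15], partial traces [18], and the cumulant bound of Schramm and Wein [19].

## 2 Problem Formulation and Setup

**Common Representation.** Client $j\in[M]$ draws i.i.d. pairs $(x,y)$, independently of the other clients, with
$$x\sim N(0,I_d),\qquad \mathbb E[y\mid x]=h_j(B^\top x).$$
The matrix $B\in\mathbb R^{d\times k}$ has orthonormal columns. Both $B$ and the heads $h_j:\mathbb R^k\to\mathbb R$ are unknown. The goal is an orthonormal $\hat B\in\mathbb R^{d\times k}$ with
$$\operatorname{dist}(\hat B,B):=\|(I-\hat B\hat B^\top)B\|\le\epsilon,\qquad 0<\epsilon\le1/6 .$$
After that, fitting a head is a local problem in $k$ dimensions.

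Let $\mathbf H_s(x)=\mathbb E_{g\sim N(0,I)}(x+\mathrm i g)^{\otimes s}/\sqrt{s!}$ be the normalized Hermite tensor, and put $W_{j,s}=\mathbb E_{z\sim N(0,I_k)}[h_j(z)\mathbf H_s(z)]$. Then
$$\mathbb E[y\,\mathbf H_s(x)]=B^{\otimes s}W_{j,s}.\tag{1}$$
We identify a tensor with the matrix whose rows are indexed by its first mode. We fix a degree $p$ and use the coefficients with $1\le s\le p$. The higher coefficients are unrestricted.

**System Heterogeneity Model.** Client $j$ processes $n_j(t)=\lfloor v_jt\rfloor$ samples in time $t$. Thus $n_j(Lt)\ge Ln_j(t)$ for every positive integer $L$. A communication round takes an additional time $\mathcal C$.

The clients are divided into known *cohorts* of equal speed. Cohort $c$ has $M_c$ members, each processing $n_c(t)$ samples. Heads may differ arbitrarily within and across cohorts. If the ratios of speeds are polynomial in $d$, rounding speeds down to powers of two gives $O(\log d)$ cohorts and loses a factor of at most two. In a small network, each client can be its own cohort.

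The *profile* of the population is the collection $\Gamma$ of covariances
$$\Gamma_{c,s}=\frac1{M_c}\sum_{j\in c}\operatorname{vec}(W_{j,s})\operatorname{vec}(W_{j,s})^\top,\qquad 1\le s\le p .$$
For $s=1$ this is the client diversity matrix of [1–4]. A population *dominates* $\Gamma$ if each of its covariances is $\succeq\Gamma_{c,s}$.

## 3 The `RELAY` Algorithm

The server maintains an orthonormal matrix $U\in\mathbb R^{d\times u}$ whose span collects all hints found so far. A hint may have a vanishing overlap with $B$. In every stage, each cohort uses the current hints to produce new ones. The server keeps the span of the results, since averaging could erase a slow cohort's contribution.

**Sketches.** For $0\le\ell<s\le p$, define
$$\Phi_{s,\ell}(x)=\mathbf H_s(x)\big(I_d^{\otimes\ell}\otimes U^{\otimes(s-1-\ell)}\big).$$
This leaves the first mode and $\ell$ others open, and contracts the rest with the hints. From $m_c$ fresh samples, client $j\in c$ defines $G_j=m_c^{-1/2}\sum_i y_i\Phi_{s,\ell}(x_i)$. The *sketch* of type $(c,s,\ell)$ is
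$$G=[G_j]_{j\in c}\in\mathbb R^{d\times N},\qquad N=M_c\,d^\ell u^{s-1-\ell}.$$
Primes denote copies built from independent fresh samples, and $\operatorname{sym}X=(X+X^\top)/2$.

---

**Algorithm 1: `RELAY`**

**Input:** $k$, $p$, $\epsilon$, a time scale $t$, and $\delta\in(0,1)$.

**Initialization:** Set $L=\lceil d^\delta\rceil$, $\eta=\delta/4$ and $m_c=Ln_c(t)$. Cohorts with $m_c=0$ stay idle. Take $\mu\ge1$ with $\sum_cM_cm_c\le d^\mu$. Let $U$ be any unit vector.

1. Repeat for $\lceil k(\mu+1)/\eta\rceil$ stages:
   - Broadcast $U$, and treat all types $(c,s,\ell)$ in parallel.
   - For a type with $N\ge d$, compute $Y=\operatorname{sym}(GG'^\top)^{2\lceil1/\eta\rceil+1}\,\Omega$, where $\Omega\in\mathbb R^{d\times(k+3)}$ is standard Gaussian.
   - For a type with $N<d$, let $V$ hold the $\min(k,N)$ leading singular vectors of $\operatorname{sym}(G^\top G')$, and set $Y=G''V$.
   - Replace $U$ by an orthonormal basis for the span of $U$ and all the matrices $Y$.
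2. Put $\kappa_c=(d/\epsilon^2+\sqrt{dM_c}/\epsilon)^{-1}$. With fresh sketches of types $(c,s,0)$, let $V$ hold the $k$ leading singular vectors of $\sum_{c,s}\kappa_c\,U^\top\operatorname{sym}(GG'^\top)U$.
3. **Output** $\hat B=UV$.

---

**Remark 3.1 (Communication).** When $N\ge d$, each multiplication by $\operatorname{sym}(GG'^\top)=\sum_j\operatorname{sym}(G_jG_j'^\top)$ takes one round, with a $d\times(k+3)$ message per client. When $N<d$, we have $\ell=0$, and clients upload their $d\times u^{s-1}$ blocks. Under Assumption 4.1 below, $u$ is polylogarithmic, so all messages have size $\tilde O(d)$.

**Remark 3.2 (Local work).** Speeds count passes over samples. The tensor $\mathbf H_s(x)$ is a linear combination of $O(1)$ products of copies of $x$ and $I_d$. A pass therefore costs $\tilde O(d+d^{p-1})$ operations per sample.

Suppose all heads are single-index, $h_j(z)=g_j(\langle w_j,z\rangle)$, with arbitrary unknown $g_j$ and $w_j$. Then the cost drops to $\tilde O(d)$ for every $p$, as for an ordinary gradient. Indeed, contract $\lfloor\ell/2\rfloor$ pairs of the $\ell$ open modes with $I_d/\sqrt d$. Since $W_{j,s}\propto w_j^{\otimes s}$, each contraction lowers $\ell$ by two and divides the matrix $FF^\top$ in (4) by $d$. The proof is unchanged, because it uses these matrices through $d^{-\ell/2}FF^\top$.

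## 4 Theoretical Results

We let $d\to\infty$. The heads, the speeds, $M$, $t$ and $\epsilon$ may all depend on $d$.

**Assumption 4.1.** The parameters $k,p,\delta,\mu$ are constants. The number of cohorts is $\chi\le\log^{O(1)}d$. For every $q$, the labels satisfy $\mathbb E|y|^q\le C_q$, uniformly over clients and $d$.

The letter $C$ denotes constants that depend only on the constants in this assumption.

**Wall Clock Time.** For positive semidefinite $k\times k$ matrices $Q$ and $R$, define
$$\mathcal J_c(Q)=\frac1{M_c}\sum_{j\in c}\sum_{s=1}^pW_{j,s}\,Q^{\otimes(s-1)}\,W_{j,s}^\top,$$
$$Q(R)=R(I+R)^{-1},\qquad \Psi_N(R)=dR+\sqrt{dN}\,(I+R)^{1/2}.$$
All three maps preserve the order $\succeq$. The map $\mathcal J_c$ depends on the population only through its profile, and it is monotone in the profile.

**Definition 4.2.** A *barrier at time $t$* is a matrix $R\succeq d^{-1/2}I_k$ such that
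$$n_c(t)\,M_c\,\mathcal J_c\big(Q(R)\big)\ \preceq\ \Psi_{M_c}(R)\qquad\text{for every cohort }c.\tag{2}$$
We set
$$T^*(\epsilon)=\sup\{t:\ \text{some barrier at time } t \text{ has }\lambda_{\min}(R)<\epsilon^{-2}\}.$$

Informally, $R$ is the signal-to-noise ratio of the current hints and $Q(R)$ is their overlap with $B$. The left side of (2) is the signal that cohort $c$ can extract using those hints. The term $dR$ is the signal needed to improve on them, and the second term of $\Psi$ is the price of not knowing the heads. The overlap $d^{-1/2}$ is free, because the matrix $I_d/\sqrt d$, which has unit Frobenius norm, already achieves it.

**Upper Bound.** The first theorem says that `RELAY` always advances as far as some barrier.

**Theorem 4.3.** *Under Assumption 4.1, `RELAY` uses $O(1)$ rounds and wall-clock time $O(d^\delta t+\mathcal C)$. With probability $1-o(1)$, the following hold.*

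*(i) There is a barrier $R$ at time $t$ such that the final $U$ satisfies $B^\top UU^\top B\succeq Q(R)-d^{-1/2}I$.*

*(ii) If $t>T^*(\epsilon)$, then $\operatorname{dist}(\hat B,B)\le\epsilon$.*

**Lower Bound.** The second theorem says that no barrier can be passed. A *degree-$D$ estimator* is a $d\times d$ matrix $f$ whose entries are polynomials of degree at most $D$ in the covariates. Its coefficients may depend arbitrarily on the labels.

**Theorem 4.4.** *Let $\Gamma$ be the profile of a population satisfying Assumption 4.1. Let $R$ be a barrier at time $\lceil d^\delta\rceil t$, with eigenvalues $r_1\le\dots\le r_k$ and orthonormal eigenvectors $e_1,\dots,e_k$. There is a random population that always dominates $\Gamma$, has bounded binary labels, and has the following properties. The estimators below receive all samples processed by time $t$.*

*(i) Suppose $r_1\le1$. There is a constant $c_0>0$ such that every degree-$d^{c_0}$ estimator $f$ and every $a$ with $r_a\le1$ satisfy*
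$$\mathbb E\big[(Be_a)^\top f\,(Be_a)\big]\le\big(Cd^{-1/2}+d^{-c_0}r_a\big)\,\big(\mathbb E\|f\|_F^2\big)^{1/2}.\tag{3}$$

*(ii) Suppose $1<r_1<\epsilon^{-2}$. Then every estimator $\hat B$, regardless of its computational cost, has $\operatorname{dist}(\hat B,B)>\epsilon$ with probability $1-o(1)$.*

The factor in (3) tends to zero, whereas the projector $\hat B\hat B^\top$ of a successful estimator would require a positive constant there. If $\lceil d^\delta\rceil t<T^*(\epsilon)$, one of the two cases applies. Conversely, a population that dominates $\Gamma$ has no additional barriers, so Theorem 4.3 covers it. In this sense,

$$\boxed{\text{the minimax wall-clock time over populations dominating }\Gamma\text{ is }\ d^{\pm o(1)}\,T^*(\epsilon),}$$

apart from the $O(\mathcal C)$ communication cost. One algorithm attains it for all profiles.

**Remark 4.5 (Scope).** Part (i) is an unconditional theorem about polynomials. As usual, it is evidence, and not a proof, that all polynomial-time methods fail. Optimality is minimax for each profile, so a particular population may be easier, for example after its labels are transformed. The slack $d^\delta$ hides logarithms, so our results do not subsume the logarithmic speedup of [1].

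## 5 Consequences

For $p=1$ and one cohort, write $\lambda=\lambda_{\min}(\Gamma_{1,1})$. Definition 4.2 then gives the squared error $d/(nM\lambda)+d/(n^2M\lambda^2)$, which is the known linear rate [3, 4]. We give two nonlinear examples.

**Heads with a Common Leading Degree.**

**Corollary 5.1.** *Let $2\le s\le p$. Suppose all coefficients of degrees $1,\dots,s-1$ vanish, and $M_c^{-1}\sum_{j\in c}W_{j,s}W_{j,s}^\top\succeq\gamma I$ in every cohort, for a constant $\gamma>0$. Up to polylogarithmic factors, $T^*(\epsilon)$ is the first time at which*
$$\textstyle\sum_jn_j(t)^2\ge d^s\qquad\text{and}\qquad\sum_jn_j(t)\ge d/\epsilon^2 .$$
*If every client has processed a sample by then, this time is of order*
$$\frac{d^{s/2}}{\|v\|_2}+\frac d{\epsilon^2\|v\|_1}.$$

*Proof.* Test (2) on an eigenvector of $R$ with the least eigenvalue $r$. This gives
$$\gamma\, n_cM_c\Big(\frac r{1+r}\Big)^{s-1}\le dr+\sqrt{dM_c(1+r)}.$$
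Conversely, $rI$ is a barrier if these inequalities hold with $C$ in place of $\gamma$.

On $d^{-1/2}\le r\le1$, the inequality is weakest, up to constants, at $r=d^{-1/2}$. There it reads $n_c^2M_c\lesssim d^s$. For $r\ge1$, it reads $\min(n_c,n_c^2)M_c\lesssim dr$, and the minimum equals $n_c$ because $n_c$ is an integer. Replacing maxima over cohorts by sums loses a factor of at most $\chi$. ∎

During the search, a client ten times slower is thus worth a hundred times less. During refinement it is worth only ten times less. This supports the principle of [1] that slow clients matter mainly at the end. The next example shows that the principle fails when the heads differ.

**A Straggler That Is Needed Throughout.** Let $k\ge2$ and $p=4$, let $\epsilon$ be constant, and let $\mathrm{he}_4$ be the normalized Hermite polynomial. There are two clients, each its own cohort:

| Client | Speed | Head |
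|---|---|---|
| Fast | $d$ | $z_1+\sum_{a=2}^k\mathrm{he}_4(z_a)$ |
| Slow | $1$ | $\sum_{a=1}^{k-1}z_az_{a+1}$ |

**Corollary 5.2.** *For this profile, $T^*(\epsilon)=\Theta(d^{2/3})$. If either client is removed, or if both work at the slow client's pace, then $T^*(\epsilon)=\Omega(d)$.*

*Proof.* Substitution in (2) shows that $\operatorname{diag}(d,d^{-1/3},\dots,d^{-1/3})$ is a barrier at time $d^{2/3}/2$. Without the slow client, $\operatorname{diag}(d,d^{-1/2},\dots,d^{-1/2})$ is a barrier at time $d$. If all speeds equal $1$, then $I$ is a barrier at time $d/C$.

For the upper bound, let $R$ be a barrier at time $t=C_1d^{2/3}$, with $C_1$ a large constant. Let $\varrho_a$ be the largest number with $R\succeq\varrho_ae_ae_a^\top$, where $e_a$ is a coordinate vector. Then $Q(R)\succeq\frac{\varrho_a}{1+\varrho_a}e_ae_a^\top$. Also $\Psi_1(R)\preceq3dR$.

The fast client's inequality gives $\varrho_1\gtrsim t$, and $\varrho_a\gtrsim t\,(\varrho_a/(1+\varrho_a))^3$ for $a\ge2$. So each $a\ge2$ satisfies either $\varrho_a\lesssim t^{-1/2}$ or $\varrho_a\gtrsim t$.

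Suppose $\varrho_1,\dots,\varrho_a\gtrsim t$. With $e_0=0$, the slow client's inequality gives
$$R\succeq\frac t{Cd}(e_{a-1}+e_{a+1})(e_{a-1}+e_{a+1})^\top.$$
Together with $R\succeq e_{a-1}e_{a-1}^\top$, this gives $\varrho_{a+1}\gtrsim t/d$. For large $C_1$, this excludes the first alternative. By induction, $\lambda_{\min}(R)\gtrsim t$, which exceeds $\epsilon^{-2}$. ∎

The induction describes the cooperation. The fast client learns a feature. The straggler uses it to obtain overlap $d^{-1/3}$ with the next feature, the fast client amplifies that hint, and the cycle repeats.

## Appendix A: Proof of the Upper Bound

For nonnegative scalars, write $X\prec Y$ if, for all constants $a,b>0$, we have $\mathbb P(X>d^aY)\le d^{-b}$ for large $d$. We use two published results.

**Matrix moments** ([20, Theorem A.1], after symmetrization and dilation). Let $X_i$ be independent centered matrices with dimensions at most $n$, where $n\ge3$. For $q\ge2$,
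$$\Big\|\,\big\|\textstyle\sum_i X_i\big\|\,\Big\|_{L^q}\le C_q\log n\,\Big(\big\|\textstyle\sum_i\mathbb EX_iX_i^\top\big\|^{1/2}+\big\|\sum_i\mathbb EX_i^\top X_i\big\|^{1/2}+\big\|\max_i\|X_i\|\big\|_{L^q}\Big).$$

**Subspace iteration** ([21, Corollary 10.10]). Let $S$ be a symmetric $d\times d$ matrix and let $\Omega\in\mathbb R^{d\times(k+3)}$ be standard Gaussian. The projector $P$ onto the range of $S^{2q+1}\Omega$ satisfies
$$\mathbb E\|(I-P)S\|\le(C\sqrt d)^{1/(2q+1)}\sigma_{k+1}(S).$$

We first study one stage. Condition on the past, so that $U$ is fixed, and put $Q_U=B^\top UU^\top B$. Fix a type $(c,s,\ell)$, and write $m=m_c$ and $N_0=N/M_c$. By (1), $G=BF+Z$, where $\mathbb EZ=0$ and
$$FF^\top=m\sum_{j\in c}W_{j,s}\big(I_k^{\otimes\ell}\otimes Q_U^{\otimes(s-1-\ell)}\big)W_{j,s}^\top,\qquad\|F\|^2\le CmM_c.\tag{4}$$

**Lemma A.1.** *Let $P_1,P_2$ be matrices of polynomial size that are independent of $Z$. Let $P_{2,j}$ consist of the rows of $P_2$ belonging to client $j$. Then $\|P_1ZP_2\|_F\prec\|P_1\|_F\|P_2\|_F$, and*
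$$\|P_1ZP_2\|\prec\|P_1\|\|P_2\|_F+\|P_1\|_F\|P_2\|+m^{-1/2}\|P_1\|_F\max_j\|P_{2,j}\|_F .$$

*Proof.* Condition on $P_1,P_2$, and write $Z=\sum_{j,i}Z_{ji}$ as a sum over samples. Let $T$ be a fixed matrix with client blocks $T_j$. The contraction defining $\Phi$ has orthonormal columns, so $\langle\Phi(x),T_j\rangle$ is a polynomial of degree at most $s$ with $L^2$ norm at most $\|T_j\|_F$. Hölder's inequality and Gaussian hypercontractivity give
$$\|\langle Z_{ji},T\rangle\|_{L^q}\le C_qm^{-1/2}\|T_j\|_F.$$
The Marcinkiewicz–Zygmund inequality then gives $\|\langle Z,T\rangle\|_{L^q}\le C_q\|T\|_F$.

Applying this entry by entry proves the first claim. It also bounds the two variance terms of the matrix moment inequality by $C\|P_1\|\|P_2\|_F$ and $C\|P_1\|_F\|P_2\|$. Similarly, $\|P_1Z_{ji}P_2\|_F$ has $L^q$ norm at most $C_qm^{-1/2}\|P_1\|_F\|P_{2,j}\|_F$. The maximum over at most $d^\mu$ summands costs a factor $d^{\mu/q}$. Take $q$ large and apply Markov's inequality. ∎

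The next lemma is deterministic. It requires no eigengap and no bound on the largest singular value.

**Lemma A.2.** *Let $A$ have rank at most $k$, and let $\Pi$ project onto its row space. Put*
$$S=\operatorname{sym}\big((A+Z)(A+Z')^\top\big),\qquad\zeta=\tfrac12\|(Z+Z')\Pi\|,\qquad\tau=\|ZZ'^\top\|+2\zeta^2 .$$
*Then $\sigma_{k+1}(S)\le\tau$. Let $P$ be any orthogonal projector, and put $\tau'=\max(\tau,\|(I-P)S\|)$. Then $\|(I-P)A\|^2\le4\tau'$, and every unit left singular vector $w$ of $A$ with singular value $\sigma>0$ satisfies*
$$\|(I-P)w\|\le\zeta/\sigma+4\tau'/\sigma^2 .$$

*Proof.* With $\bar Z=(Z+Z')/2$,
$$S=AA^\top+A\bar Z^\top+\bar ZA^\top+\operatorname{sym}(ZZ'^\top).$$
For a unit vector $x$, the two middle terms contribute at most $2\zeta\|A^\top x\|\le\frac12\|A^\top x\|^2+2\zeta^2$ in absolute value. Hence
$$\tfrac12AA^\top-\tau I\preceq S\preceq\tfrac32AA^\top+\tau I .$$
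This bounds $\sigma_{k+1}(S)$. Testing the left inequality on $\ker P$ gives $\|(I-P)A\|^2\le4\tau'$. Finally, apply the expansion of $S$ to $w$ and project:
$$\sigma^2\|(I-P)w\|\le\tau'+2\sqrt{\tau'}\,\zeta+\sigma\zeta+\tau\le\sigma\zeta+4\tau'.\qquad∎$$

We measure progress by
$$R_U=\big(I-(1-\theta)Q_U\big)^{-1}-I,\qquad\theta=d^{-\mu}.$$
This matrix grows with the span of $U$. It satisfies $0\preceq R_U\preceq(d^\mu-1)I$ and $Q(R_U)=(1-\theta)Q_U$. For $q\in\operatorname{span}U$ and $b\in\mathbb R^k$, we have
$$(1-\theta)\langle b,B^\top q\rangle^2\le(b^\top R_Ub)\,\big(\|(I-BB^\top)q\|^2+\theta\|B^\top q\|^2\big).\tag{5}$$
To see this, put $T=\sqrt{1-\theta}\,U^\top B$, so that $R_U=T^\top(I-TT^\top)^{-1}T$. Apply Cauchy–Schwarz to $\langle Tb,U^\top q\rangle$ with the weight $I-TT^\top$.

**Lemma A.3.** *Let $U^+$ be the basis after the stage, and put $R^+=R_{U^+}$. With probability $1-O(d^{-\eta/4})$,*
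$$FF^\top\preceq Cd^{2\eta}\,\Psi_N(R^+).$$

*Proof.* **Case $N\ge d$.** If $mM_c<d$, then (4) gives $FF^\top\preceq CdI\preceq C\Psi_N(R^+)$.

Otherwise $dN_0/m\le N$. Lemma A.1 gives
$$\|Z'\|\prec\sqrt N,\qquad\|Z'\|_F\prec\sqrt{dN},\qquad\max_j\|Z_j'\|_F\prec\sqrt{dN_0}.$$
A second application gives $\|ZZ'^\top\|\prec\sqrt{dN}$. So Lemma A.2 applies to $A=BF$ with $\zeta\prec\sqrt d$ and $\tau\prec\sqrt{dN}$.

Let $P$ project onto the range of $Y$. By the subspace iteration bound and Markov's inequality, $\tau'\le d^\eta\sqrt{dN}$ with the stated probability. Let $\sigma_l$ be the nonzero singular values of $F$ and let $w_l$ be its left singular vectors. Put
$$g_l=\min\Big(\frac{\sigma_l^2}d,\frac{\sigma_l^4}{dN}\Big),\qquad X=\sum_lg_lw_lw_l^\top .$$
Lemma A.2 gives $g_l\|(I-P)Bw_l\|^2\le Cd^{2\eta}$. Also $\theta g_l\le C$ by (4), and
$$(I+R^+)^{-1}\preceq B^\top(I-P)B+\theta I .$$
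Therefore $\operatorname{tr}[X(I+R^+)^{-1}]\le Cd^{2\eta}$, which implies $X\preceq Cd^{2\eta}(I+R^+)$.

By the definition of $g_l$, we have $FF^\top\preceq dX+\sqrt{dN}X^{1/2}$. The claim follows from operator monotonicity of the square root and $d\le\sqrt{dN}$.

**Case $N<d$.** Here $\ell=0$, so $N_0\prec1$. Lemma A.1 gives $\|Z'\|\prec\sqrt d$ and then $\|Z'^\top Z\|\prec\sqrt{dN}$. It also gives $\|B^\top Z\|,\|B^\top Z'\|\prec\sqrt N$. Lemma A.2, applied to the transposes, yields
$$\|F(I-VV^\top)\|^2\prec\sqrt{dN}.$$
Since $Z''$ is independent of $V$, we have $\|Z''V\|\prec\sqrt d$ and $\|B^\top Z''V\|\prec1$.

For a unit vector $\omega\in\mathbb R^N$, the vector $q=G''VV^\top\omega$ lies in $\operatorname{span}U^+$. Uniformly in $\omega$,
$$\|B^\top q-F\omega\|^2\prec\sqrt{dN},\qquad\|(I-BB^\top)q\|^2+\theta\|B^\top q\|^2\prec d .$$
By (5), $\langle b,F\omega\rangle^2\le d^\eta\big(d\,b^\top R^+b+\sqrt{dN}\|b\|^2\big)$ for all $b$ and $\omega$. Maximize over $\omega$. ∎

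**Proof of Theorem 4.3.** There are $O(1)$ stages, each with $O(1)$ rounds. In a round, a client makes $O(1)$ passes over $Ln_c(t)$ samples, which takes time $O(Lt)$. There are $O(\chi)$ sketches in total, so Lemma A.3 holds for all of them with probability $1-o(1)$.

*Some stage stalls.* The matrix $\tilde R=R_U+d^{-1/2}I$ never decreases, and its determinant lies in $[d^{-k/2},d^{k\mu}]$. A stage with $\tilde R^+\not\preceq d^\eta\tilde R$ multiplies the determinant by more than $d^\eta$. So some stage has $\tilde R^+\preceq d^\eta\tilde R$.

*A stalled stage gives a barrier.* At this stage, put $R=\frac14R_U+d^{-1/2}I$. Then
$$R^+\preceq4d^\eta R,\qquad Q(R)\preceq Q_U+d^{-1/2}I .$$
Expand the tensor powers of $Q_U+d^{-1/2}I$. The symmetry of $W_{j,s}$ and (4) give
$$L\,n_c(t)M_c\,\mathcal J_c(Q(R))\preceq\sum_{s,\ell}\binom{s-1}{\ell}d^{-\ell/2}F_{c,s,\ell}F_{c,s,\ell}^\top\preceq d^{3\eta+o(1)}\,\Psi_{M_c}(R).$$
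The last step uses Lemma A.3 and $N\le M_cd^{\ell+o(1)}$. Since $L\ge d^{4\eta}$, the matrix $R$ is a barrier. Idle cohorts satisfy (2) trivially. The span of $U$ only grows afterwards, which proves (i).

*The output step.* Suppose $t>T^*(\epsilon)$. Then $R\succeq\epsilon^{-2}I$, so $I+R_U\succeq4\epsilon^{-2}I$. Hence the final $U$ satisfies
$$\|(I-UU^\top)B\|\le\epsilon/2,\qquad Q_U\succeq I/2 .$$

We claim that
$$\textstyle\sum_c\kappa_c\,n_c(t)M_c\,\mathcal J_c(I)\succeq I/4.\tag{6}$$
Suppose a unit vector $b$ violates (6). Every $J\succeq0$ obeys $J\preceq2(b^\top Jb)bb^\top+2\|J\|(I-bb^\top)$. It follows that $\frac12\epsilon^{-2}bb^\top+\Lambda(I-bb^\top)$ is a barrier for large $\Lambda$. This contradicts $t>T^*(\epsilon)$.

Concatenate the matrices $\sqrt{\kappa_c}\,U^\top G$ over the types $(c,s,0)$. By (4) and (6), the mean $A$ of the result has the same range as $U^\top B$, and $\sigma_k(A)^2\ge L/C$. The Frobenius bound of Lemma A.1 shows that Lemma A.2 applies with
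$$\zeta\prec\max_c\sqrt{\kappa_c}\le\epsilon,\qquad\tau\prec\max_c\kappa_c\sqrt{M_c}\le\epsilon .$$
Thus $\|(I-VV^\top)U^\top B\|\prec\epsilon/\sqrt L$. Adding the error $\epsilon/2$ proves (ii). ∎

## Appendix B: Proof of the Lower Bound

Use the eigenvectors of $R$ as coordinates on $\mathbb R^k$. Write $b_a=Be_a$, $n_c=n_c(t)$ and $L=\lceil d^\delta\rceil$. Let $\alpha$ range over the $\nu=O(1)$ multi-indices with $1\le|\alpha|\le p$. Let $w_{j\alpha}$ be the normalized Hermite coefficients of the given heads, and put $\lambda_{c\alpha}=M_c^{-1}\sum_{j\in c}w_{j\alpha}^2\le C$.

For $Q=\operatorname{diag}(q)$,
$$e_a^\top\mathcal J_c(Q)e_a=\sum_{\alpha:\,\alpha_a>0}\frac{\alpha_a}{|\alpha|}\lambda_{c\alpha}\,q^{\alpha-e_a}.$$
Put $\bar r_l=\min(r_l,1)$. Then (2) implies, whenever $\alpha_a>0$,
$$L\,n_cM_c\,\lambda_{c\alpha}\,\bar r^{\,\alpha-e_a}\le C\Big(dr_a+\sqrt{dM_c(1+r_a)}\Big).\tag{7}$$

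### B.1 The hard population

Call a cohort *small* if $M_c<\nu$, and *large* otherwise.

- In a small cohort, keep the coefficients: $\tilde w_{j\alpha}=w_{j\alpha}$.
- In a large cohort, assign one index $\alpha$ to each client, using every index at least $M_c/(2\nu)$ times. Put $\tilde w_{j\alpha}=\varepsilon_j\sqrt{2\nu^2\lambda_{c\alpha}}$ for the assigned index and zero for the others.

Below we designate some clients of large cohorts as *light*. Their signs $\varepsilon_j$ are independent and uniform. All other signs equal $1$.

In every case $\tilde w_{j\alpha}^2\le C\lambda_{c\alpha}$. The new covariances of a large cohort are diagonal in the Hermite basis, with entries at least $\nu\lambda_{c\alpha}$. A positive semidefinite matrix of size at most $\nu$ is bounded by $\nu$ times its diagonal. So the new profile dominates $\Gamma$.

For $1\le s\le p$, choose a bounded function $g_s$ whose Hermite coefficients of degrees $0,\dots,p$ vanish, except for the value $2^{s/2}$ at degree $s$. Such a function exists because the Hermite polynomials are linearly independent on $[-1,1]$. Put $g_0=1$ and $g_\alpha(z)=\prod_ag_{\alpha_a}(z_a)$.

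Client $j$ generates a sample as follows. Draw independent standard Gaussian vectors $x',x''$ and a uniformly random *tag* $\alpha$. Set $x=(x'+x'')/\sqrt2$, and draw $y\in\{\pm Y_0\}$ with conditional mean $\nu\tilde w_{j\alpha}g_\alpha(B^\top x')$. The constant $Y_0$ is chosen to be at least twice the largest absolute value of this mean.

The resulting head is
$$\tilde h_j=\sum_\alpha\tilde w_{j\alpha}f_\alpha,\qquad f_\alpha(z)=\mathbb E_{z'\sim N(0,I_k)}\,g_\alpha\big((z+z')/\sqrt2\big).$$
Each $f_\alpha$ is bounded and Lipschitz, and it depends only on the coordinates in the support of $\alpha$. The Hermite coefficients of $\tilde h_j$ of degrees $1,\dots,p$ are exactly the $\tilde w_{j\alpha}$.

### B.2 Proof of Theorem 4.4(i)

Call feature $a$ *hidden* if $r_a\le1$. Give each feature its own set of $d'=\lfloor d/k\rfloor$ coordinates. For a hidden feature, the entries of $b_a$ on this set are $\xi_l/\sqrt{d'}$, where the $\xi_l$ are independent uniform signs. For any other feature, $b_a$ is a fixed coordinate vector from its set.

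Put $K=d^{\delta/(2p+2)}$. For hidden $a$, let
$$\rho_a=\min(r_a,1/K),\qquad\Delta_a=d\rho_a^2\ge1 .$$
For the other features, let $\rho_a=1$. Define $x_{c\alpha}=K^{2p}n_c\lambda_{c\alpha}\rho^\alpha$. A client in a large cohort is light if its index $\alpha$ involves a hidden feature and $x_{c\alpha}\le1$.

Let $a$ be hidden with $\alpha_a>0$. Since $r_a\le K\rho_a$ and $L\ge K^{2p+2}$, inequality (7) gives $M_cx_{c\alpha}\le\max(\Delta_a,\sqrt{M_c\Delta_a})$ for large $d$. Therefore
$$M_c\min(x_{c\alpha},x_{c\alpha}^2)\le\Delta_a,\qquad\text{and}\qquad M_cx_{c\alpha}\le C\Delta_a\ \text{ if $c$ is small}.\tag{8}$$

**Conditioning.** Let $\mathcal F$ consist of the tags, the labels, and the coordinates of all $x',x''$ along the non-hidden features. Since $g_s$ has mean zero for $s\ge1$, the data $\mathcal F$ are independent of $(\xi,\varepsilon)$.

Given $\mathcal F,\xi,\varepsilon$, the remaining parts of the vectors $x_i'$ are independent. Relative to the standard Gaussian, they have densities
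$$1+\varepsilon_{j(i)}\vartheta_i\,g_{\alpha(i)^\circ}(B^\top x_i'),\qquad\vartheta_i^2\le C\lambda_{c(i),\alpha(i)} .$$
Here $\alpha^\circ$ is the restriction of $\alpha$ to the hidden features, and $\vartheta_i$ is determined by $\mathcal F$. It is zero if $\alpha(i)^\circ=0$ or $\tilde w_{j(i)\alpha(i)}=0$. From now on we work conditionally on $\mathcal F$.

**Lemma B.1.** *Let $l\ne l'$ be coordinates of a hidden feature $a_0$. For a sufficiently small constant $c_0>0$, every scalar polynomial $f$ of degree at most $D=d^{c_0}$ in the covariates satisfies*
$$\big(\mathbb E[f\,\xi_l\xi_{l'}]\big)^2\le K^{-1/2}\rho_{a_0}^2\,\mathbb Ef^2 .$$

*Proof.* **Step 1: cumulants.** Let $X$ collect the remaining coordinates of the $x_i'$. Up to scaling, we observe $X$ plus independent standard Gaussian noise. In this model, [19, Theorem 2.2] states that
$$\frac{(\mathbb E[f\,\xi_l\xi_{l'}])^2}{\mathbb Ef^2}\le\sum_{|\gamma|\le D}\gamma!\,A_\gamma^2,\qquad\text{where}\quad\sum_\gamma A_\gamma u^\gamma=\frac{\mathbb E[\xi_l\xi_{l'}e^{\langle u,X\rangle}]}{\mathbb E\,e^{\langle u,X\rangle}} .\tag{9}$$
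We have applied that theorem to the target $\mathbb E[\xi_l\xi_{l'}\mid X]$ and written its cumulant recursion as an identity of formal power series.

Put $\hat g_\alpha(z)=\mathbb E_{z'\sim N(0,I_k)}g_\alpha(z+z')$. Every monomial $z^\beta$ in its power series has $\beta\ge\alpha$ and the same support as $\alpha$. Integrate out $X$ given $(\xi,\varepsilon)$. The factors $e^{\|u_i\|^2/2}$ cancel, and the ratio in (9) becomes
$$\frac{\mathbb E[\xi_l\xi_{l'}e^H]}{\mathbb Ee^H}=\sum_{m\ge1}\frac1{m!}\operatorname{cum}(\xi_l\xi_{l'},\underbrace{H,\dots,H}_m),$$
where
$$H=\sum_i\log\Big(1+\varepsilon_{j(i)}\vartheta_i\,\hat g_{\alpha(i)^\circ}(B^\top u_i)\Big)=\sum_{i,\beta}\ \sum_{\pi\in\{0,1\}}c^\pi_{i\beta}\,\varepsilon_{j(i)}^\pi\,(B^\top u_i)^\beta .$$
The parity $\pi$ separates the even and odd powers in the logarithm. A nonzero coefficient has $\beta\ge(2-\pi)\alpha(i)^\circ$, with the same support, and it satisfies
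$$(c^\pi_{i\beta})^2\le C^{|\beta|}\lambda_{c(i),\alpha(i)}^{2-\pi}.$$

**Step 2: diagrams.** Expand the cumulants multilinearly. A term is a *diagram*: an ordered list of vertices $(i,\beta,\pi)$. Each vertex has $\beta_a$ legs of color $a$, and each such leg is assigned a coordinate of feature $a$. Call $l$ and $l'$ the *roots*.

Group the vertices into *blocks*. All odd vertices of one light client form a block, and every other vertex forms its own block. Join each block to the coordinates of its legs. By sign symmetry and independence, the cumulant of a diagram vanishes unless all of the following hold:

- every block formed by the odd vertices of a light client has at least two vertices;
- every root carries a leg, and every other coordinate in use carries at least two;
- every connected component contains a root.

Call such diagrams *admissible*.

Consider diagrams with $\ell$ legs. Their cumulants involve at most $\ell+1$ variables bounded by one, so they are at most $(C\ell)^{C\ell}$ in absolute value. A monomial $u^\gamma$ of degree $\ell$ comes from at most $4^\ell\ell!$ diagrams, and $\gamma!\le\ell!$. By Cauchy–Schwarz, the bound in (9) is at most
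$$\sum_{\ell=1}^D(C\ell)^{C\ell}\sum_{\text{admissible, }\ell\text{ legs}}d^{-\ell}\prod_v\lambda_v^{2-\pi_v},$$
where $\lambda_v=\lambda_{c(i),\alpha(i)}$ for the sample $i$ of vertex $v$. We factor each summand as
$$K^{-\ell}\ \prod_v\Big[\lambda_v^{2-\pi_v}(K\rho)^{\beta_v}\Big]\ \prod_{\text{legs}}\frac1{d\rho_{\text{color}}}.\tag{10}$$

The *shape* of a diagram records the tags, parities and multi-indices of its vertices, its blocks, which legs share a coordinate, and which legs go to each root. There are at most $(C\ell)^{C\ell}$ shapes. Fix one, and sum (10) over the samples and coordinates.

**Step 3: summing over samples.** For hidden features, $K\rho_a\le1$. Sum the bracket in (10) over the samples of one client in cohort $c$, for a vertex with tag $\alpha$. An odd vertex gives at most $x_{c\alpha}$. An even vertex gives at most
$$x_{c\alpha}\cdot\lambda_{c\alpha}\rho^\alpha\le C\min(x_{c\alpha},x_{c\alpha}^2),$$
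since the sum is empty unless $n_c\ge1$.

The odd block of a light client has at least two vertices, all with the same tag. It therefore gives at most $x_{c\alpha}^2=\min(x_{c\alpha},x_{c\alpha}^2)$. An odd vertex that forms its own block has $x_{c\alpha}>1$ or belongs to a small cohort.

Now sum over clients using (8). Each block contributes at most $C\chi\Delta_a$, and we may choose $a$ to be *any* color present in the block.

**Step 4: summing over coordinates.** Note that $d\rho_a\ge\Delta_a\ge1$. A non-root coordinate of color $a$ with $h\ge2$ legs contributes at most
$$d\,(d\rho_a)^{-h}\le\Delta_a^{-(h-1)} .$$
A root with $h\ge1$ legs contributes
$$(d\rho_{a_0})^{-h}\le\rho_{a_0}\Delta_{a_0}^{-h}.$$

Choose a spanning forest of the block–coordinate graph, rooted at the two roots. For each block, use the color of its parent coordinate in Step 3. A non-root coordinate with $h$ legs has at most $h-1$ children, and a root has at most $h$. So every factor $\Delta_a$ from a block is canceled by its parent.

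The shape therefore contributes at most $\rho_{a_0}^2(C\chi/K)^\ell$. The bound in (9) is at most
$$\rho_{a_0}^2\sum_{\ell=1}^D\Big(\frac{(CD)^C\chi}K\Big)^\ell\le K^{-1/2}\rho_{a_0}^2$$
when $c_0$ is small and $d$ is large. ∎

For a matrix-valued $f$, we have $b_a^\top fb_a=\frac1{d'}\sum_{l,l'}f_{ll'}\xi_l\xi_{l'}$. By Cauchy–Schwarz, the diagonal terms contribute at most $d'^{-1/2}(\mathbb E\|f\|_F^2)^{1/2}$ in expectation. By Lemma B.1, the others contribute at most $K^{-1/4}\rho_a(\mathbb E\|f\|_F^2)^{1/2}$. Average over $\mathcal F$ using Jensen's inequality, and use $\rho_a\le r_a$. After decreasing $c_0$ if necessary, this proves (3). ∎

### B.3 Proof of Theorem 4.4(ii)

Now put $x_{c\alpha}=n_c\lambda_{c\alpha}$, and call a client in a large cohort light if its index has $x_{c\alpha}\le1$. All $\bar r_l$ equal $1$. For $\alpha_1>0$, inequality (7) gives
$$M_c\min(x_{c\alpha},x_{c\alpha}^2)\le\frac{Cd}{L\epsilon^2},\qquad\text{and}\qquad M_cx_{c\alpha}\le\frac{Cd}{L\epsilon^2}\ \text{ if $c$ is small}.\tag{11}$$

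Fix orthonormal vectors $b_0,b_2,\dots,b_k$. Choose $e^{\Omega(d)}$ unit vectors $w$ orthogonal to them, with pairwise distances at least $1$. Let
$$b_1=\sqrt{1-9\epsilon^2}\,b_0+3\epsilon w,$$
with $w$ uniform in this set. Two different choices satisfy $\|b_1-b_1'\|\le6\epsilon$ and $\operatorname{dist}(B,B')\ge3\epsilon/\sqrt2>2\epsilon$.

We bound the Kullback–Leibler divergence between the data under $B$ and $B'$. Fix client $j\in c$, and write $n=n_c$. Let $\phi(x)=\tilde h_j(B^\top x)/Y_0$ with the sign set to $1$, and define $\phi'$ in the same way from $B'$. Then $|\phi|,|\phi'|\le1/2$ and $\|\phi\|_{L^2}=\|\phi'\|_{L^2}$. The Lipschitz property gives
$$\|\phi-\phi'\|_{L^2}^2\le C\epsilon^2\sum_{\alpha:\,\alpha_1>0}\tilde w_{j\alpha}^2 .$$

If the sign is fixed, the client's divergence is at most $2n\|\phi-\phi'\|_{L^2}^2$.

For a light client, write $\lambda=\lambda_{c\alpha}$. Then $\|\phi\|_\infty^2\le C\lambda$ and $n\lambda\le1$. Let $\mathbb E_0$ refer to Gaussian covariates with independent uniform labels. Relative to this law, the client's data have density
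$$\Lambda=\frac12\sum_{\pm}\prod_{i=1}^n\Big(1\pm\frac{y_i}{Y_0}\phi(x_i)\Big)\ge\prod_{i=1}^n\sqrt{1-\phi(x_i)^2}\ge\frac1C .$$
The density $\Lambda'$ obeys the same bound. Put $\varphi(z)=\frac12[(1+z)^n+(1-z)^n]$. For $|z|\le C\lambda$, its derivative is at most $Cn^2\lambda$ in absolute value. The client's divergence is therefore at most
$$C\,\mathbb E_0(\Lambda-\Lambda')^2=2C\Big[\varphi(\|\phi\|_{L^2}^2)-\varphi(\langle\phi,\phi'\rangle)\Big]\le C'n^2\lambda\,\|\phi-\phi'\|_{L^2}^2 .$$
This is $O(x_{c\alpha}^2\epsilon^2)$ if $\alpha_1>0$, and zero otherwise.

Summing over clients with (11) bounds the total divergence by $C\chi d/L=o(d)$. There are $e^{\Omega(d)}$ hypotheses at pairwise distance more than $2\epsilon$. By Fano's inequality, every estimator has $\operatorname{dist}(\hat B,B)>\epsilon$ with probability $1-o(1)$. ∎
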